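# The Cost of Privacy under Symmetry: Gaussian Rates without Independence or Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under pure $\varepsilon$-differential privacy, and up to logarithmic factors, the privacy term in the minimax squared error for an $s$-sparse mean is $s^2/(n\varepsilon)^2$ when the coordinates are independent Gaussians and $s^3/(n\varepsilon)^2$ when they may be dependent. We show that central symmetry removes the extra factor. The center of a centrally symmetric distribution with bounded marginal scales can be estimated at the Gaussian rate, up to logarithmic factors, under arbitrary dependence and with no moments. Symmetry of each marginal is not enough. Consequently, a two-sample shift is polynomially cheaper to estimate privately than a one-sample mean. The same method attains the privacy term $\sigma^2d^2/(n\varepsilon)^2$ in linear regression, up to logarithmic factors, for every well-conditioned design of norm at most $\sqrt d$. In both problems the guarantee of the standard reduction from robustness to privacy is polynomially weaker. Our estimators are not computationally efficient.

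## 1. Introduction

Genetic and medical records contain many strongly correlated measurements per person. A theory of private estimation for such data should assume as little as possible about the dependence between coordinates. This paper identifies a simple condition under which arbitrary dependence costs almost nothing.

**Definition 1** (Differential privacy [11]). A randomized algorithm $M$ on $\mathcal X^n$ is $(\varepsilon,\delta)$-differentially private if
$$\mathbb P(M(X)\in E)\le e^\varepsilon\,\mathbb P(M(X')\in E)+\delta$$
for all events $E$ and all data sets $X,X'$ differing in one record. When $\delta=0$ we call $M$ purely private, or $\varepsilon$-DP.

Cai, Wang and Zhang [9] study mean estimation under a sub-Gaussian condition imposed on each coordinate separately. This generality has a price. Their privacy term $d^2\log(1/\delta)/(n\varepsilon)^2$ grows as $\delta$ decreases, and it becomes $d^3/(n\varepsilon)^2$ under pure privacy [13]. For $N(\mu,I_d)$ it stays at $d^2/(n\varepsilon)^2$, up to logarithms [8, 16].

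The distributions that force the larger rate are lopsided: a rare subpopulation drags the mean in an unknown direction. In the genetic example of [9, Section 6.1], however, the estimator is applied to differences between randomly paired members of two groups. In the idealized case where the groups differ by a shift, these differences are symmetric about the shift, whatever the dependence within a record. So we ask: *does the price of dependence survive pairing?* We prove that it does not.

### Our contributions and related literature

**Rates under privacy constraints.** The table lists privacy terms under pure privacy, with scale parameters and logarithms omitted. The choice $s=d$ gives the dense problem.

| Model | Privacy term | Reference |
|---|---|---|
| Independent Gaussian coordinates | $s^2/(n\varepsilon)^2$ | [8, 12] |
| Gaussian marginals, arbitrary dependence | $s^3/(n\varepsilon)^2$ | Theorem 3.1, [9, 12] |
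| Central symmetry, arbitrary dependence, no moments | $s^2/(n\varepsilon)^2$ | Theorem 3.2 |
| Two-sample shift, arbitrary dependence, no moments | $s^2/(n\varepsilon)^2$ | Corollary 3.1 |
| Regression, bounded well-conditioned design | $d^2/(n\varepsilon)^2$ | Theorem 4.1 |

The upper bounds in the last three rows are our main results.

1. *Location.* The best bound we know from earlier work for the symmetric model is $s^3/(n\varepsilon)^2$, even with sub-Gaussian marginals. It is attained by the purely private version [12] of the Peeling estimator of [9]. The estimators of [10, 15, 16] have better guarantees, but they need bounded spread in every direction, or in every sparse direction. Here the variance along an $s$-sparse unit vector can be of order $s$, or infinite.

2. *Regression.* Nearly optimal purely private estimators are known for Gaussian designs [2, 4]. Under approximate privacy, [19] treats sub-Gaussian and hypercontractive designs, and [7] needs only bounds on leverages and residuals. To our knowledge, Theorem 4.1 is the first nearly optimal purely private bound that assumes only a bounded norm and a well-conditioned second moment.

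**Differentially private algorithms.** Our mechanism releases the coordinates in random blocks of doubling size. It scores each block by the number of records that must change to make everything released so far correct.

This score is the inverse sensitivity of [3], which also underlies the reductions from robustness to privacy in [4, 16]. Those reductions bound the error by the diameter of the set of answers reachable by changing $k$ records. Our bound depends on the sup-norm entropy of that set, which symmetry makes much smaller.

Random sketches are used for pure privacy in [21] and [10], and [10] also scores a sketch by its best witness. Our analysis borrows Maurey's sampling argument [23], its combination with chaining [25], and the $\varepsilon$-net argument [14]. The shrinking balls in the regression algorithm follow [5].

### Other related literature

Symmetry is known to permit unbiased private estimation [18]. Private depth-based estimators are studied in [6, 24], and the guarantee in [6] is for Gaussian data in Mahalanobis distance. Without privacy, [22] gives robust estimators, with no moment assumptions, for symmetric product distributions and elliptical distributions.

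### Organization of the paper

Section 2 introduces the general mechanism and the lower-bound tool. Sections 3 and 4 treat location and regression. Section 5 discusses limitations, and Section 6 contains the proofs.

### Notation

Throughout, $n,d\ge2$, $1\le s\le d$, $0<\varepsilon\le1$, and
$$\ell=\log(3nd).$$
The constants $c,C,C_0$, and those hidden by $\lesssim$, are universal. The constant $C_L$ depends only on $L$.

We write $B_2$ and $B_\infty$ for the Euclidean and sup-norm unit balls, and $d_H$ for the Hamming distance between data sets. The absolute convex hull is $\operatorname{aco}\{z_i\}=\{\sum_i w_iz_i:\|w\|_1\le1\}$, with $\operatorname{aco}\emptyset=\{0\}$.

The map $\Pi_R$ clips each coordinate to $[-R,R]$, and $S_\tau(v)=v-\Pi_\tau(v)$ is soft thresholding. The map $\operatorname{rd}$ rounds each coordinate toward zero to a multiple of $1/n$. Let $\Gamma_s$ be the set of $s$-sparse vectors in $[-1,1]^d$ whose coordinates are multiples of $1/n$. Then $|\Gamma_s|\le\{d(2n+1)\}^s\le e^{s\ell}$.

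## 2. Problem Formulation

### 2.1 The cost of privacy

For a class $\mathcal P$ with parameter $\theta(P)\in\mathbb R^d$, we study
$$\mathfrak R_\varepsilon(\mathcal P)=\inf_{M\ \varepsilon\text{-DP}}\ \sup_{P\in\mathcal P}\ \mathbb E_{X\sim P^{\otimes n}}\|M(X)-\theta(P)\|_2^2 .$$
Privacy must hold on all data sets. Distributional assumptions are used only for accuracy.

### 2.2 Construction of differentially private algorithms

**Fact 2.1** (Exponential mechanism and composition [20, 11]). Suppose each of $N$ options has a score that changes by at most one when a record is replaced. Choosing an option with probability proportional to $\exp(-\varepsilon\cdot\text{score}/2)$ is $\varepsilon$-DP. With probability at least $1-e^{-x}$, the chosen score exceeds the minimum by at most $2(\log N+x)/\varepsilon$. Privacy parameters add under adaptive composition.

Let $\mathcal G\subseteq\mathcal X^n$ be a public set of well-behaved data sets, and let $f:\mathcal G\to\Gamma_s$ be a statistic. For any $X\in\mathcal X^n$, $\theta\in f(\mathcal G)$ and real $k\ge0$, define
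$$\operatorname{len}_X(\theta)=\min\{d_H(X,X'):X'\in\mathcal G,\ f(X')=\theta\},$$
$$F_k(X)=\{\theta\in f(\mathcal G):\operatorname{len}_X(\theta)\le k\}.$$
Our choices of $\mathcal G$ and $f$ are semialgebraic, so these scores are measurable.

**Algorithm 2.1: Block release.**
*Input:* $X,\mathcal G,f,s,\varepsilon$.

1. Put $J=\lceil\log_2s\rceil$ and $p_t=2^{t-J}$. Draw independent uniform variables $\zeta_1,\dots,\zeta_d$ on $[0,1]$, and set $U_t=\{j:\zeta_j\le p_t\}$ for $0\le t\le J$.
2. Let $V_{-1}=\{\theta\in f(\mathcal G):\|\theta_{U_t}\|_0\le12\ell\,2^t\text{ for all }t\}$. If this set is empty, output $0$.
3. For $t=0,\dots,J$, partition $V_{t-1}$ into cells according to the value of $\theta_{U_t}$. Choose the cell $V_t=V$ with probability proportional to
$$\exp\Big\{-\frac{\varepsilon}{2(J+1)}\min_{\theta\in V}\operatorname{len}_X(\theta)\Big\}.$$

*Output:* the element of $V_J$, which is unique because $U_J=[d]$.

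**Definition 2** (Width). Let $N(A,u)$ be the least number of closed sup-norm balls of radius $u$, with arbitrary centers, that cover $A$. The width of $A$ is
$$\omega(A)=\sup_{u>0}u\sqrt{\log N(A,u)}.$$

**Theorem 2.1.** *Algorithm 2.1 is $\varepsilon$-DP. Put $\kappa=144\ell^3/\varepsilon$. Suppose that $X\in\mathcal G$ and that, for some $a,b\ge0$,*
$$\omega(F_k(X))\le\frac{ak+b\sqrt{ks}}{n}\qquad\text{for all }1\le k\le2s\kappa. \tag{2.1}$$
*Then, with probability at least $1-n^{-3}$, the output $M(X)$ satisfies*
$$\|M(X)-f(X)\|_2\lesssim\frac sn\Big(\frac{a\ell^4}{\varepsilon}+\frac{b\ell^{7/2}}{\sqrt\varepsilon}\Big).$$

To see what is gained, take the average of $n$ points in $[-1,1]^d$. Arbitrary new records can move it throughout a cube of side about $k/n$, whose width is of order $k\sqrt d/n$. Reweighting the existing records moves it only within a multiple $O(k/n)$ of their absolute convex hull. That set may have the same Euclidean diameter as the cube, but its width is $O(k\ell/n)$.

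The next lemma shows that in the presence of random signs, any group of records acts almost like a reweighting of the *other* records.

**Lemma 2.1** (Balance). *Let $z_1,\dots,z_n\in[-1,1]^d$ be fixed. Let $r\in\mathbb R^n$ be random with $\mathbb Ee^{\langle v,r\rangle}\le e^{\|v\|_2^2/2}$ for all $v$. Put $\rho=C_0\ell^2$, where $C_0\ge1$ is sufficiently large. With probability at least $1-n^{-3}$, every $I\subseteq[n]$ satisfies*
$$\sum_{i\in I}r_iz_i\ \in\ \|r\|_\infty|I|\operatorname{aco}\{z_i:i\notin I\}+\rho\sqrt{|I|}\,B_\infty .$$

The remainder has order $\sqrt{|I|}$, even though $I$ may be chosen after seeing $r$.

### 2.3 Minimax lower bounds

**Fact 2.2** (Private packing [1], [9, Lemma B.1]). Suppose $N\ge2$ distributions have pairwise total variation distance at most $\tau$, and their parameters have pairwise Euclidean distance at least $D$. If $n\varepsilon\tau\le c\log N$, then every $\varepsilon$-DP estimator has mean squared error at least $cD^2$ under one of them.

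## 3. The Cost of Privacy in Location Estimation

Let $\Theta=\{\mu:\|\mu\|_0\le s,\ \|\mu\|_\infty\le\sigma\}$. We compare two classes of laws for $x\in\mathbb R^d$, each with parameter $\mu\in\Theta$.

- The class $\mathcal N$ consists of laws with $x_j\sim N(\mu_j,\sigma^2)$ for every $j$.
- The class $\mathcal S$ consists of laws under which the vectors $x-\mu$ and $\mu-x$ have the same distribution, and $\mathbb P(|x_j-\mu_j|\le3\sigma)\ge3/4$ for every $j$.

Neither class assumes independent coordinates, and $\mathcal S$ assumes no moments. By Chebyshev's inequality, $\mathcal S$ contains every centrally symmetric law with center in $\Theta$ that is coordinatewise sub-Gaussian$(\sigma)$ in the sense of [9].

### 3.1 Lower bounds for location estimation

**Theorem 3.1.** *Let $m=s\log(ed/s)$. Then*
$$\mathfrak R_\varepsilon(\mathcal S)\gtrsim\sigma^2\min\Big\{s,\ \frac mn+\frac{m^2}{n^2\varepsilon^2}\Big\},\qquad 
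\mathfrak R_\varepsilon(\mathcal N)\gtrsim\sigma^2\min\Big\{s,\ \frac{s\,m^2}{n^2\varepsilon^2}\Big\}.$$
*Moreover, $\mathfrak R_\varepsilon(\mathcal S)\gtrsim\sigma^2s$ whenever $n\varepsilon\le cm$.*

The first bound is [9, Theorem 3.3]. The second adapts the classical packing bound to show that even exactly Gaussian marginals leave the extra factor $s$ in place.

The class $\mathcal S$ is also hard for robust estimation. Let the first $s$ coordinates of $x$ equal a single variable $g$, and let the others vanish. For $\eta\le1$, the choices $g\sim N(0,\sigma^2)$ and $g\sim N(\eta\sigma,\sigma^2)$ give two laws in $\mathcal S$. Their total variation distance is at most $\eta$, while their centers are $\eta\sigma\sqrt s$ apart.

The reductions of [4, 16] guarantee the robust error at a contamination level $\eta\gtrsim s/(n\varepsilon)$. On $\mathcal S$, that guarantee is therefore no better than $\sigma^2s^3/(n\varepsilon)^2$, whichever robust estimator is used.

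### 3.2 Private estimation of a center of symmetry

Rescale so that $\sigma=1$, and put $\psi=\Pi_6$. Let $\mathcal G$ consist of the data sets for which there is a $\mu\in[-1,1]^d$ with the following properties.

**(G1)** For every $j$, at least $n/2$ observations satisfy $|x_{ij}-\mu_j|\le3$.

**(G2)** With $z_i=\psi(x_i-\mu)$, every $I\subseteq[n]$ satisfies
$$\sum_{i\in I}z_i\in|I|\operatorname{aco}\{z_i:i\notin I\}+\rho\sqrt{|I|}\,B_\infty .$$

Assume $n\ge4\rho^2$. By (G1), the function $\theta_j\mapsto\sum_i\psi(x_{ij}-\theta_j)$ decreases at rate at least $n/2$ on $[-2,2]$. By (G2) with $I=[n]$, its absolute value at $\mu_j$ is at most $\rho\sqrt n\le n/2$. It therefore has a unique zero $\hat\theta_j(X)$ in $[-2,2]$. This is Huber's estimator [17], and with $\bar z=n^{-1}\sum_iz_i$ it satisfies
$$|\hat\theta_j(X)-\mu_j|\le2|\bar z_j|\le2\rho/\sqrt n. \tag{3.1}$$

Let $\lambda(\theta)$ be the $(2s+1)$-th largest of $|\theta_1|,\dots,|\theta_d|$, or zero if $2s\ge d$. The map $\Phi(\theta)=S_{\lambda(\theta)}(\theta)$ has $2s$-sparse values and is 2-Lipschitz in the sup norm.

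**Algorithm 3.1: Private center of symmetry.** Run Algorithm 2.1 with the set $\mathcal G$ above, sparsity $s'=\min\{2s,d\}$, and
$$f(X)=\operatorname{rd}\big(\Pi_1(\Phi(\hat\theta(X)))\big).$$
Return its output $\hat\mu$ in the original units.

**Lemma 3.1.** *If $X\in\mathcal G$ and $1\le k\le n/8$, then*
$$\omega(F_k(X))\lesssim\frac{\ell k+\ell^{5/2}\sqrt{ks'}}{n}.$$

**Theorem 3.2.** *If $n\varepsilon\ge Cs\ell^4$, then Algorithm 3.1 is $\varepsilon$-DP and*
$$\sup_{P\in\mathcal S}\mathbb E\|\hat\mu-\mu\|_2^2\lesssim\sigma^2\Big(\frac{s\log(ed/s)}{n}+\frac{s^2\ell^{12}}{n^2\varepsilon^2}\Big). \tag{3.2}$$

By Theorem 3.1, the first term has the exact minimax order. The second term and the sample-size condition are optimal up to powers of $\ell$. For instance, take $s=d$ and fix $\sigma$ and $\varepsilon$. Constant Euclidean error then requires $n\gtrsim d^{3/2}$ on $\mathcal N$, while $d\operatorname{polylog}(d)$ observations suffice on $\mathcal S$.

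### 3.3 Private estimation of a two-sample shift

**Corollary 3.1.** *Let $x_1,\dots,x_n,\ y_1-\mu,\dots,y_n-\mu$ be i.i.d. from an unknown law $P$, where $\mu\in\Theta$. Suppose that each marginal of $P$ gives mass at least $7/8$ to some interval of length $3\sigma$. If $n\varepsilon\ge Cs\ell^4$, then Algorithm 3.1 applied to the differences $y_i-x_i$ is $\varepsilon$-DP with respect to all $2n$ subjects, and its risk obeys the bound in (3.2).*

Indeed, replacing one subject changes one difference. The differences are symmetric about $\mu$, and each coordinate lies within $3\sigma$ of its center with probability at least $(7/8)^2>3/4$.

The law $P$ may be skewed and heavy-tailed, with a dense and unbounded location. The bound is again optimal up to logarithms. When $P=N(0,\sigma^2I_d/4)$, the first sample can be simulated, so the Gaussian lower bound applies.

## 4. The Cost of Privacy in Linear Regression

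Consider $y=x^\top\beta+\xi$ with $\|\beta\|_2\le1$. Let $\mathcal L$ be the class of laws satisfying the following conditions, where $L\ge1$ and $\sigma>0$.

**(D)** $\|x\|_2\le\sqrt d$ almost surely, and $L^{-1}I_d\preceq\mathbb Exx^\top\preceq LI_d$.

**(N)** $\mathbb E(e^{\lambda\xi}\mid x)\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

Condition (D) covers every design admitted in [9, Lemma 4.1]. It does not require the directional sub-Gaussian bound used for the upper bound in [9]. No symmetry is needed, because the residuals play the role of the random signs.

### 4.1 Lower bounds for linear regression

Theorem 4.1 of [9] is proved for a Rademacher design with Gaussian noise, which belongs to $\mathcal L$. It gives
$$\mathfrak R_\varepsilon(\mathcal L)\gtrsim\min\Big\{1,\ \sigma^2\Big(\frac dn+\frac{d^2}{n^2\varepsilon^2}\Big)\Big\}. \tag{4.1}$$

Robust estimation on $\mathcal L$ breaks down at contamination level $1/d$. If $x$ is uniform on $\{\sqrt d\,e_j\}_{j\le d}$, the laws with $\beta=e_1$ and $\beta=-e_1$ are within total variation distance $1/d$. The reductions of [4, 16] thus give no useful guarantee until $n\varepsilon\gtrsim d^2$.

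### 4.2 Private linear regression

For a data set $X=\{(x_i,y_i)\}$, write $H=\sum_ix_ix_i^\top$. Let $\hat\beta(X)$ be the least-squares estimator, with residuals $r_i$. Put $R=4\sigma\sqrt\ell$. Let $\mathcal H$ consist of the data sets with the following properties.

**(H1)** $\max_i\|x_i\|_2\le\sqrt d$, $\ \frac{n}{2L}I_d\preceq H\preceq2LnI_d$, and $\|r\|_\infty\le R$.

**(H2)** Every $I\subseteq[n]$ satisfies
$$\sum_{i\in I}r_ix_i\in R|I|\operatorname{aco}\{x_i:i\notin I\}+R\rho\sqrt{|I|d}\,B_2 .$$

**Algorithm 4.1: Private least squares.**

1. Draw a Haar-distributed orthogonal matrix $Q$. Set $T=\lceil\log_2n\rceil$, $\beta^0=0$, $\Delta_0=1+\sigma$, and $\gamma=C_L\sigma d\ell^7/(n\varepsilon)$.
2. For $t=0,\dots,T-1$, run Algorithm 2.1 with sparsity $d$, budget $\varepsilon/T$, and
$$\mathcal G_t=\{X'\in\mathcal H:\|\hat\beta(X')-\beta^t\|_2\le\Delta_t\},\qquad f_t(X')=\operatorname{rd}\Big(\frac{Q(\hat\beta(X')-\beta^t)}{\Delta_t}\Big).$$
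With $M_t$ its output, set $\beta^{t+1}=\beta^t+\Delta_tQ^\top M_t$ and $\Delta_{t+1}=\Delta_t/2+\gamma$.

*Output:* the Euclidean projection $\tilde\beta$ of $\beta^T$ onto $B_2$.

**Theorem 4.1.** *Algorithm 4.1 is $\varepsilon$-DP. For sufficiently large constants $C_L$, if $n\varepsilon\ge C_Ld\ell^{11}$, then*
$$\sup_{P\in\mathcal L}\mathbb E\|\tilde\beta-\beta\|_2^2\le C_L\Big(\frac{\sigma^2d}{n}+\frac{\sigma^2d^2\ell^{14}}{n^2\varepsilon^2}+\frac1{n^2}\Big).$$

Apart from the term $n^{-2}$, this matches (4.1) up to logarithmic factors, at a sample size nearly linear in $d/\varepsilon$.

## 5. Discussion

Dependence alone does not raise the polynomial order of the cost of privacy in location estimation. The extra factor needs a small group of records that pulls the estimate in a direction the remaining records cannot reproduce. Lemma 2.1 shows that central symmetry rules out such groups, as does correct specification of a regression model.

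The results have several limitations.

- Algorithm 2.1 is not efficient, so these are statements about minimax risk. We do not know whether the rates are attainable in polynomial time.
- The powers of $\ell$ have not been optimized. The improvement is polynomial under pure privacy or when $\log(1/\delta)$ is a power of $s$. For $\delta=n^{-O(1)}$, the bounds of [9] have fewer logarithms wherever their assumptions hold.
- The bounds $\sigma$, $s$ and $L$ are assumed known.
- Exact symmetry matters. For $s=d$, the hard laws in Section 6.4 lie within total variation distance $O(d/(n\varepsilon))$ of a centrally symmetric law.
- Sparse regression under comparably weak design conditions is not covered.

## 6. Proofs

### 6.1 Auxiliary covering bounds

Width is monotone, translation invariant and positively homogeneous. We also need the following facts.

**Lemma 6.1.**

*(i) (Maurey.) Let $N,p\le nd$ and $u>0$. There is a subset $W_u$ of the unit $\ell_1$ ball of $\mathbb R^N$, with $\log|W_u|\le3\ell^2/u^2$, such that the following holds. For all $a_1,\dots,a_N\in[-1,1]^p$ and all $w$ with $\|w\|_1\le1$, some $\tilde w\in W_u$ satisfies $\|\sum_i(w_i-\tilde w_i)a_i\|_\infty\le u$. In particular, $\omega(\operatorname{aco}\{a_i\})\le2\ell\max_i\|a_i\|_\infty$.*

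*(ii) In $\mathbb R^d$, $\omega(B_2)\le\sqrt\ell$.*

*(iii) $\omega(A+A')\le2\omega(A)+2\omega(A')$. If $F\subseteq\Gamma_s\cap(A+\tau B_\infty)$, then $\omega(F)\le2\omega(A)+2\tau\sqrt{s\ell}$.*

*Proof.* (i) For $u\ge1$ take $W_u=\{0\}$. Otherwise let $W_u$ consist of all averages of $q=\lceil2\ell/u^2\rceil$ elements of $\{0,\pm e_1,\dots,\pm e_N\}$. Then $\log|W_u|\le q\log(2N+1)\le3\ell^2/u^2$.

Draw the $q$ elements independently from a law with mean $w$. By Hoeffding's inequality, their average fails the required bound with probability at most $2pe^{-qu^2/2}<1$.

(ii) Round a point of $B_2$ toward zero to $uv$ with $v\in\mathbb Z^d$. Then $\|v\|_1\le\|v\|_2^2\le u^{-2}$. There are at most $(2d+1)^{1/u^2}$ such vectors $v$.

(iii) The first claim follows from $N(A+A',u)\le N(A,u/2)N(A',u/2)$. For the second, use $N(F,u)\le N(A,u/2)$ when $u\ge2\tau$, and $N(F,u)\le e^{s\ell}$ otherwise. ∎

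Note that $W_u$ does not depend on the vectors $a_i$. This is used in Section 6.5.

### 6.2 Proof of Theorem 2.1

Condition on the variables $\zeta_j$. Given the earlier choices, the cells at each stage do not depend on $X$, and their scores have sensitivity one. Privacy follows from Fact 2.1.

For accuracy, fix $X\in\mathcal G$. Write $k_t=2^t\kappa$, $F^t=F_{k_t}(X)$ and $\omega_t=\omega(F^t)$. We use $J+1\le2\ell$ and $s\le2^J\le2s$.

*Step 1: the target is a candidate.* The variable $\|f(X)_{U_t}\|_0$ is binomial with mean at most $sp_t\le2^t$. A binomial variable exceeds $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean. Hence $f(X)\in V_{-1}$, except with probability $2\ell\,2^{-12\ell}$.

*Step 2: the scores stay small.* Let $\theta^t$ minimize $\operatorname{len}_X$ over $V_t$. Thus $\theta^{-1}=f(X)$ and $\theta^J=M(X)$.

At stage $t$ there are at most $\exp(12\ell^22^t)$ cells, and the smallest score is $\operatorname{len}_X(\theta^{t-1})$. By Fact 2.1, except with total probability $2\ell e^{-6\ell}$, every stage satisfies
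$$\operatorname{len}_X(\theta^t)-\operatorname{len}_X(\theta^{t-1})\le\frac{4\ell}{\varepsilon}(12\ell^22^t+6\ell)\le2^{t-1}\kappa .$$
Summing shows that $\theta^{t-1},\theta^t\in F^t$ for every $t\ge0$.

*Step 3: consecutive minimizers are close.* Let $\mathcal U$ be the set of powers of two in $[1/(8n),1/2]$, so that $|\mathcal U|\le3\ell$. For each $t\ge1$ and $u\in\mathcal U$, fix a cover of $F^t$ by $N_{t,u}=N(F^t,u)$ balls of radius $u$. These covers do not depend on the variables $\zeta_j$.

For two centers $v,v'$ of the same cover, put $D(v,v')=\{j:|v_j-v'_j|>2u\}$. This set misses $U_{t-1}$ with probability at most $\exp(-p_{t-1}|D(v,v')|)$. Take a union bound over pairs, stages and radii. Except with probability $6\ell^2e^{-6\ell}$, every such set that misses $U_{t-1}$ satisfies
$$|D(v,v')|\le\frac{2\log N_{t,u}+6\ell}{p_{t-1}}. \tag{6.1}$$

Choose centers $v,v'$ within distance $u$ of $\theta^t$ and $\theta^{t-1}$, respectively. Both minimizers belong to $V_{t-1}$, so they agree on $U_{t-1}$. Hence $D(v,v')$ misses $U_{t-1}$. It also contains every $j$ with $|\theta^t_j-\theta^{t-1}_j|>4u$.

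If $N_{t,u}=1$, this set is empty. Otherwise the numerator in (6.1) is at most $11\ell\log N_{t,u}$. In both cases,
$$\#\{j:|\theta^t_j-\theta^{t-1}_j|>4u\}\le\frac{22\,\ell\,\omega_t^2}{u^2p_t}.$$
Every nonzero difference $|\theta^t_j-\theta^{t-1}_j|$ lies in $[1/n,2]$, and hence in $(4u,8u]$ for some $u\in\mathcal U$. Summing over $u$ gives
$$\|\theta^t-\theta^{t-1}\|_2^2\lesssim\ell^2\omega_t^2/p_t. \tag{6.2}$$

Inequality (6.2) also holds for $t=0$. Two points at sup distance $D$ force the width to be at least $(D/2)\sqrt{\log2}$, so $\|\theta^0-\theta^{-1}\|_\infty\le3\omega_0$. This difference is $2s$-sparse, and $s\le1/p_0$.

*Step 4: summation.* Since $k_t\le2s\kappa$ and $1/p_t\le2s\,2^{-t}$, (2.1) and (6.2) give
$$\|M(X)-f(X)\|_2\lesssim\frac{\ell\sqrt s}{n}\sum_{t=0}^J\big(a\kappa2^{t/2}+b\sqrt{\kappa s}\big)\lesssim\frac{\ell s}{n}\big(a\kappa+b\ell\sqrt\kappa\big).$$
This is the stated bound. The total failure probability is at most $10\ell^2e^{-6\ell}\le n^{-3}$. ∎

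### 6.3 Proof of Lemma 2.1

We use Dudley's inequality in the following form [27, Theorem 8.1.6]. If $0\in A\subseteq DB_2$, then with probability at least $1-2e^{-x^2}$,
$$\sup_{w\in A}\langle r,w\rangle\lesssim\int_0^D\sqrt{\log N_2(A,u)}\,du+xD,$$
where $N_2$ is the Euclidean covering number.

Let $Z$ be the matrix with rows $z_i^\top$. For $k\in[n]$, define
$$A_k=\{S_\tau(Zv):\ \|v\|_1\le1,\ 0\le\tau\le1,\ \|S_\tau(Zv)\|_0\le k\}\subseteq\sqrt k\,B_2 .$$
Fix $0<u\le1$ and apply Lemma 6.1(i) to the columns of $Z$. Group the pairs $(v,\tau)$ by the approximant of $v$ and by $\lfloor\tau/u\rfloor$. There are at most $\exp(4\ell^2/u^2)$ groups.

Two elements of $A_k$ from the same group differ by at most $3u$ in each coordinate, and they differ in at most $2k$ coordinates. Therefore
$$\log N_2(A_k,5u\sqrt k)\le4\ell^2/u^2 .$$
The volume bound also gives $\log N_2(A_k,u\sqrt k)\le n\log(3/u)$. The entropy integral is thus at most
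$$\sqrt k\Big(\int_0^{1/n}\sqrt{n\log(3/u)}\,du+\int_{1/n}^1\frac{10\ell}{u}\,du\Big)\lesssim\ell^2\sqrt k .$$
Take $x^2=5\ell$ and a union bound over $k$. With probability at least $1-n^{-3}$,
$$\sup_{w\in A_k}\langle r,w\rangle\le\rho\sqrt k\qquad\text{for all }k\in[n]. \tag{6.3}$$

On this event, fix $I$ with $|I|=k\ge1$ and $v$ with $\|v\|_1=1$. Put $\tau=\max_{i\notin I}|\langle v,z_i\rangle|$, with $\tau=0$ if $I=[n]$. The vector $S_\tau(Zv)$ is supported on $I$, so it belongs to $A_k$. By (6.3),
$$\Big\langle v,\sum_{i\in I}r_iz_i\Big\rangle=\sum_{i\in I}r_i\Pi_\tau(\langle v,z_i\rangle)+\langle r,S_\tau(Zv)\rangle\le\|r\|_\infty k\tau+\rho\sqrt k .$$
The right side is the support function, at $v$, of the compact convex set in the lemma. Since $v$ was arbitrary, the claimed membership follows. The case $I=\emptyset$ is trivial. ∎

### 6.4 Proof of Theorem 3.1

Rescale so that $\sigma=1$. We may assume $s\le d/2$, since replacing a larger $s$ by $\lfloor d/2\rfloor$ changes the bounds only by constant factors.

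The proof of [9, Theorem 3.3] establishes the first bound using only laws $N(\mu,I_d)$ with $\mu\in\Theta$. These belong to $\mathcal S$.

For the other bounds, the constant-weight Varshamov–Gilbert lemma provides $N\ge2$ vectors $v\in\{0,1\}^d$ of weight $s$, with $\log N\ge cm$ and pairwise Hamming distance at least $cs$. The point masses at these vectors belong to $\mathcal S$. Fact 2.2 with $\tau=1$ gives the last claim.

For $\mathcal N$, let $\alpha=c\min\{1,m/(n\varepsilon)\}$. Let $\tau\le\alpha$ be the total variation distance between $N(0,1)$ and $N(\alpha,1)$. Splitting off the minimum of the two densities gives probability laws $\nu,\nu_0,\nu_1$ with
$$N(0,1)=(1-\tau)\nu+\tau\nu_0,\qquad N(\alpha,1)=(1-\tau)\nu+\tau\nu_1 .$$
Define
$$P_v=(1-\tau)\nu^{\otimes d}+\tau\bigotimes_{j=1}^d\nu_{v_j}.$$
The $j$th marginal of $P_v$ is $N(\alpha v_j,1)$, so $P_v\in\mathcal N$. These laws have pairwise total variation distance at most $\alpha$, and their means are at least $\alpha\sqrt{cs}$ apart. Fact 2.2 gives risk at least $cs\alpha^2$. ∎

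### 6.5 Proof of Lemma 3.1

For $w\in\mathbb R^n$, define the reweighted estimating function of the data set $X$ by
$$\Psi_w(\theta)=\sum_{i=1}^n(1+w_i)\psi(x_i-\theta).$$
Its $j$th coordinate depends only on $\theta_j$. If $\|w\|_1\le2k$, then by (G1) this coordinate decreases on $[-2,2]$ at rate at least $n/2-2k\ge n/4$. Hence
$$\|\theta-\theta'\|_\infty\le\frac4n\|\Psi_w(\theta)-\Psi_w(\theta')\|_\infty\qquad\text{for }\theta,\theta'\in[-2,2]^d. \tag{6.4}$$

Let $X'\in\mathcal G$ differ from $X$ on a set $I$ with $|I|\le k$. Let $\mu'$ be a center for which $X'$ satisfies (G1) and (G2), and put $\theta'=\hat\theta(X')$.

The two data sets agree off $I$. So (G2) for $X'$ gives weights $(w_i)_{i\notin I}$, of total absolute value at most $k$, such that
$$\Big\|\sum_{i\in I}\psi(x'_i-\mu')-\sum_{i\notin I}w_i\psi(x_i-\mu')\Big\|_\infty\le\rho\sqrt k .$$
By (3.1), replacing $\mu'$ with $\theta'$ changes the left side by at most $2k\cdot2\rho/\sqrt n\le4\rho\sqrt k$. Now set $w_i=-1$ for $i\in I$, and use $\sum_i\psi(x'_i-\theta')=0$. We obtain
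$$\|w\|_1\le2k,\qquad\|\Psi_w(\theta')\|_\infty\le5\rho\sqrt k .$$
Thus $\theta'$ nearly solves an equation involving only the records of $X$.

Fix $h>0$. Apply Lemma 6.1(i) to the vectors $\psi(x_i-\theta')/6$ and the weights $w/(2k)$. This gives $\tilde w\in2kW_h$ with
$$\|\Psi_{\tilde w}(\theta')\|_\infty\le5\rho\sqrt k+12kh .$$
The set $2kW_h$ is the same for every $X'$.

Suppose two data sets $X',X''$ receive the same $\tilde w$. Then (6.4), the Lipschitz property of $\Phi$, and the rounding error give
$$\|f(X')-f(X'')\|_\infty\le\frac{16}{n}\big(5\rho\sqrt k+12kh\big)+\frac2n\le\frac{82\rho\sqrt k+192kh}{n}.$$
For $u\ge164\rho\sqrt k/n$, the choice $h=nu/(384k)$ makes the right side at most $u$. Hence
$$\log N(F_k(X),u)\le\log|W_h|\lesssim\frac{\ell^2k^2}{n^2u^2}.$$
For smaller $u$, use $\log N(F_k(X),u)\le s'\ell$. Together these give
$$\omega(F_k(X))\lesssim\frac{\ell k+\rho\sqrt{ks'\ell}}{n},$$
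which is the claim. ∎

### 6.6 Proof of Theorem 3.2

Take $\sigma=1$. The sample-size condition ensures that $n\ge4\rho^2$ and $2s'\kappa\le n/8$. In particular the algorithm is well defined, and it is private by Theorem 2.1.

*The data are well behaved.* Let $\mu$ be the true center. By Hoeffding's inequality, (G1) fails with probability at most $de^{-n/8}\le n^{-3}$.

Since $\psi$ is odd, the vectors $z_i=\psi(x_i-\mu)$ are independent and symmetric. They therefore have the same joint law as the vectors $r_iz_i$, where the $r_i$ are independent random signs. Condition on the $z_i$ and apply Lemma 2.1 to $z_i/6$, enlarging $C_0$ by a factor of six. Signs do not change an absolute convex hull, so (G2) fails with probability at most $n^{-3}$.

*Privacy error.* On these events, Lemma 3.1 gives (2.1) with $a\lesssim\ell$ and $b\lesssim\ell^{5/2}$. By Theorem 2.1, except with probability $n^{-3}$,
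$$\|\hat\mu-f(X)\|_2\lesssim\frac{s\ell^6}{n\varepsilon}. \tag{6.5}$$

*Statistical error.* Put $e=\hat\theta(X)-\mu$ and $\lambda=\lambda(\hat\theta(X))$. Let $E_s$ be the sum of the $s$ largest values of $e_j^2$.

If $2s<d$, at least $s+1$ of the $2s+1$ largest coordinates of $\hat\theta$ in absolute value lie outside the support of $\mu$. Hence $s\lambda^2\le E_s$. This also holds if $2s\ge d$, because then $\lambda=0$.

The vector $\Phi(\hat\theta)-\mu$ has at most $3s$ nonzero coordinates, and the $j$th has size at most $|e_j|+\lambda$. Therefore $\|\Phi(\hat\theta)-\mu\|_2^2\le12E_s$. By (3.1), for every $u>0$,
$$E_s\le4su+4\sum_{j=1}^d(\bar z_j^2-u)_+ .$$
Hoeffding's inequality gives $\mathbb P(\bar z_j^2>x)\le2e^{-nx/72}$. With $u=72\log(ed/s)/n$, the expectation of the right side is therefore $O(s\log(ed/s)/n)$. No independence between coordinates is used.

Clipping to $[-1,1]^d$ does not increase the error, and rounding adds at most $\sqrt{2s}/n$ to it. On the exceptional events, which have total probability at most $3n^{-3}$, the squared error is at most $12s$. Combining these bounds with (6.5) proves (3.2). ∎

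### 6.7 Proof of Theorem 4.1

The pair $(\mathcal G_t,f_t)$ depends only on public parameters, on $Q$, and on earlier outputs. Privacy follows from Theorem 2.1 and composition.

We use two standard inequalities. The matrix Chernoff bound [26] and (D) give $\frac{n}{2L}I_d\preceq H\preceq2LnI_d$, except with probability $2de^{-n/(8Ld)}$.

Each coordinate of a uniform unit vector exceeds $x/\sqrt d$ in absolute value with probability at most $2e^{-x^2/2}$. Hence, for any fixed $v_1,\dots,v_n$, with probability at least $1-n^{-3}$,
$$\|Qv_i\|_\infty\le4\sqrt{\ell/d}\,\|v_i\|_2\qquad\text{for all }i. \tag{6.6}$$

*Step 1: the data are well behaved.* Condition on a design satisfying the eigenvalue bounds. The residual vector $r$ is an orthogonal projection of $(\xi_i)_{i\le n}$, so $r/\sigma$ satisfies the hypothesis of Lemma 2.1. In particular, $\|r\|_\infty\le R$ except with probability $n^{-3}$.

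By (6.6), there is an orthogonal matrix $O$, depending only on the design, with $\max_i\|Ox_i\|_\infty\le4\sqrt\ell$. Apply Lemma 2.1 to $r/\sigma$ and the vectors $Ox_i/(4\sqrt\ell)$. Since $O^\top B_\infty\subseteq\sqrt d\,B_2$, this gives (H2) except with probability $n^{-3}$.

Each coordinate of $\hat\beta-\beta$ is sub-Gaussian with variance proxy at most $2L\sigma^2/n$. Hence
$$\mathbb E\big(\|\hat\beta-\beta\|_2^2\mid x_1,\dots,x_n\big)\le2L\sigma^2d/n, \tag{6.7}$$
and $\|\hat\beta-\beta\|_2\le\sigma$ except with probability $n^{-3}$.

Finally, apply (6.6) to $v_i=H^{-1}x_i$. Altogether, with probability at least $1-Cn^{-3}$,
$$X\in\mathcal G_0,\qquad\max_i\|QH^{-1}x_i\|_\infty\le8L\sqrt\ell/n. \tag{6.8}$$

*Step 2: the width in one round.* Assume (6.8) and $X\in\mathcal G_t$, and write $\Delta=\Delta_t$. Let $X'\in\mathcal G_t$ differ from $X$ on a set $I$ with $|I|\le k$, where $k\ge1$. Put $D=\hat\beta(X')-\hat\beta(X)$, so that $\|D\|_2\le2\Delta$.

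For $i\notin I$ we have $r_i-r'_i=x_i^\top D$. The normal equations $\sum_ir_ix_i=\sum_ir'_ix'_i=0$ therefore give
$$HD=\sum_{i\in I}(x_i^\top D-r_i)x_i+\sum_{i\in I}r'_ix'_i .$$
By Cauchy–Schwarz,
$$\sum_{i\in I}|x_i^\top D|\le\sqrt{kD^\top HD}\le2\Delta\sqrt{2Lnk}.$$
Bound the $r_i$ using (H1) for $X$. Apply (H2) for $X'$ to the sum of the $r'_ix'_i$, recalling that $x'_i=x_i$ off $I$. This yields
$$\frac{QD}{\Delta}\in\Big(\frac{2Rk}{\Delta}+2\sqrt{2Lnk}\Big)\operatorname{aco}\{QH^{-1}x_i:i\le n\}+\frac{2LR\rho\sqrt{kd}}{n\Delta}\,B_2 .$$
The set on the right does not depend on $X'$. Moreover, $f_t(X')-f_t(X)$ is within $2/n$ of $QD/\Delta$ in the sup norm.

Lemma 6.1 and (6.8) now give (2.1) with $s=d$ and
$$a=\frac{C_L\sigma\ell^2}{\Delta},\qquad b=C_L\Big(\frac{\sigma\ell^3}{\Delta}+\ell^{3/2}\sqrt{\frac nd}\Big).$$
The rounding contribution $O(\sqrt{d\ell}/n)$ is absorbed in the second term of $b$.

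*Step 3: contraction.* Apply Theorem 2.1 with budget $\varepsilon/T\ge\varepsilon/(2\ell)$. Except with probability $n^{-3}$,
$$\|\beta^{t+1}-\hat\beta(X)\|_2\le\Delta\Big(\|M_t-f_t(X)\|_2+\frac{\sqrt d}{n}\Big)\le C_L\frac{\sigma d\ell^7}{n\varepsilon}+C_L\Delta\,\ell^{11/2}\sqrt{\frac{d}{n\varepsilon}} .$$
The constants here do not depend on $\gamma$. So the first term is at most $\gamma$ once the constant in $\gamma$ is large enough. The second is at most $\Delta/2$ by the sample-size condition. Hence $X\in\mathcal G_{t+1}$.

By induction, with probability at least $1-Cn^{-2}$,
$$\|\beta^T-\hat\beta(X)\|_2\le\Delta_T\le\frac{1+\sigma}{n}+2\gamma .$$
Projection onto $B_2$ does not increase the distance to $\beta$, and it bounds the loss by $4$ on the exceptional event. Combining this with (6.7) proves the theorem. ∎
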